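# Neural networks with one asymmetric synapse and prescribed local attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a single one-way synapse to a network of sigmoidal neurons obeying the classical symmetric Hebb rule. Every diffeomorphism of a closed manifold occurs, up to an arbitrarily small $C^1$ error, on a locally attracting invariant manifold of such a network.

For monotone sigmoids with an exponential tail, such as tanh, we also find how strong the asymmetry must be. Suppose that $T\geqslant3$ network steps are allowed for each step of the map. Then the threshold for simulating all diffeomorphisms, measured by $\max\sigma'\cdot\|K-K^\top\|$, is $2\sin(2\pi/T)$ for even $T$ and $2\sin(\pi/T)$ for odd $T$. Above it, one asymmetric synapse suffices. Below it, no number of neurons or asymmetric synapses does. For $T=1,2$ the threshold is infinite.

## 1. Introduction

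We study the networks

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^M K_{ij}x_j(t)+\theta_i\Big),\qquad i=1,\dots,M,\tag{1.1}$$

written briefly as $x(t+1)=F(x(t))$. Throughout, $\sigma\in C^\infty$ is fixed, has finite limits $\sigma(-\infty)<\sigma(+\infty)$, and satisfies $\sigma'(\pm\infty)=0$.

For increasing $\sigma$ and symmetric $K$, the only attractors are fixed points and cycles of period two [2]. This covers the classical Hebb rule $K=AA^\top$. Vakulenko and Gordon [1] replaced that rule by $K=AB$ and proved that the resulting networks approximate any smooth map of a cube into itself, and so generate all hyperbolic attractors. They regard this as a small generalization of the Hebb rule. However, it allows every pair of neurons to be coupled asymmetrically, with no bound on the strength.

We ask how small the generalization can be made, both in the number of asymmetric synapses and in their size. The optimal number is one. It is enough to take

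$$K=AA^\top+\kappa\,e_1e_2^\top,\tag{1.2}$$

where $A$ is a real matrix and $e_i$ are the coordinate vectors, so that only $K_{12}$ departs from the classical rule (theorem 1). The optimal size depends on the speed of the simulation, and we compute it for monotone sigmoids with an exponential tail (theorems 2 and 3). Our constructions concern invertible maps and give local attraction. The global absorption proved in [1] is not claimed.

In the other realization theorems known to us, the number of asymmetric connections grows with the size of the approximating network. This applies to the centralized networks of [3]. It also applies to the closest earlier result, due to Hart, Hook and Dawes [4], who reproduce structurally stable diffeomorphisms by a delay embedding and scalar feedback. Their reservoir is not symmetric, and their feedback is collected from many neurons. Feedback of this kind can leave the embedded set transversally unstable [5]. For linear reservoirs the transverse eigenvalues can be assigned [6]. We need a corresponding statement over arbitrary nonlinear dynamics, with delayed feedback.

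Concerning nearly symmetric matrices, Di Marco, Forti and Tesi [7] found cycles and complex dynamics in particular continuous time networks. Exactly symmetric networks can simulate computations that halt [8, 9]. From [8, 9] we borrow two ideas: separated scales give a direction to symmetric connections, and a clock can switch layers on in turn. A precedent in another setting is the work of Fiedler and Poláčik [10] on a gradient parabolic equation with one nonlocal term.

## 2. Main mathematical results

### 2.1. Simulation in real time

Let $X$ be a closed connected smooth manifold of dimension $p\geqslant1$, and let $G$ be a $C^1$ diffeomorphism of $X$. Suppose that a smooth map $H:\mathbb R^n\to\mathbb R^n$ and a $C^1$ embedding $E:X\to\mathbb R^n$ satisfy $H\circ E=E\circ G$. Then $DH$ induces a map $N$ of the normal bundle $\mathbb R^n/T\Sigma$ of $\Sigma=E(X)$. Taking supremum norms over $X$, put

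$$\rho=\lim_{k\to\infty}\|N^k\|^{1/k},\qquad \mu=\lim_{k\to\infty}\|DG^{-k}\|^{1/k}\geqslant1 .$$

We call $\rho$ the *normal rate*. We say that $H$ *realizes* $G$ if there is such an $E$ with $\rho\mu<1$. In that case $\Sigma$ is normally hyperbolic and attracts a neighbourhood of itself.

Below, $\mathcal U$ denotes a non-empty $C^1$-open set of diffeomorphisms of some $X$, for instance a small neighbourhood of a prescribed map. We say that $H$ realizes $\mathcal U$ if it realizes a member of $\mathcal U$.

**Theorem 1.** *For every $\mathcal U$ and every $\eta>0$ there is a network (1.1), with a matrix of the form (1.2), such that $F$ realizes $\mathcal U$. Moreover, $\|AA^\top\|<\eta$ and $(AA^\top)_{12}=0$.*

Let us list some consequences.

(1) Every structurally stable diffeomorphism, such as the Arnold cat map, is topologically conjugate to such a network on a locally attracting manifold. Likewise, every locally maximal hyperbolic set of a diffeomorphism occurs up to conjugacy, and hyperbolic attractors occur as attractors.

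(2) A smooth embedding of the cube into its interior extends to a diffeomorphism of the sphere. For such maps, the $C^1$ approximation in theorem 1 of [1] therefore holds on an embedded cube with only one asymmetric synapse.

(3) The extra synapse joins two otherwise unconnected neurons. If $\eta\max|\sigma'|<1$, then cutting it turns $F$ into a contraction with one globally attracting fixed point.

### 2.2. Weak asymmetry

In this subsection $\sigma'\geqslant0$. Put $L=\max\sigma'$ and define the *asymmetry* of the network by

$$\alpha=L\,\|K-K^\top\|,$$

using the Euclidean operator norm. For (1.2) it equals $L|\kappa|$. Set $\gamma_1=\gamma_2=\infty$ and, for $T\geqslant3$,

$$\gamma_T=\begin{cases}2\sin(2\pi/T),&T\text{ even},\\ 2\sin(\pi/T),&T\text{ odd}.\end{cases}\tag{2.1}$$

**Theorem 2.** *Let $\sigma'\geqslant0$, let $T\geqslant1$, and consider any network (1.1) with $\alpha<\gamma_T$. If $F^T(x)=x$, then $F^2(x)=x$, and every eigenvalue $\nu$ of $DF^T(x)$ satisfies*

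$$|\operatorname{Im}\nu|\leqslant\tfrac12T\alpha\,|\nu|^{1-1/T}.\tag{2.2}$$

For example, a network containing a Smale horseshoe in real time has an orbit of period four, so $\alpha\geqslant2$.

For the converse we assume

$$\sigma'\geqslant0,\qquad \lim_{u\to-\infty}e^{-\beta u}\sigma'(u)\in(0,\infty)\quad\text{for some }\beta>0.\tag{2.3}$$

Both tanh and the logistic function satisfy this condition.

**Theorem 3.** *Assume (2.3), and let $T\geqslant3$ and $a>\gamma_T$. For every $\mathcal U$ there is a network with $\alpha<a$ such that $F^T$ realizes $\mathcal U$ and $K$ differs from a symmetric matrix only in the entry $K_{12}$. For even $T\geqslant10$, the matrix can be taken of the form (1.2).*

Call a class of networks *$T$-universal* if every $\mathcal U$, on every $X$, is realized by the $T$th iterate of a network in the class.

**Corollary.** *Assume (2.3). The class of networks with $\alpha\leqslant a$ is $T$-universal if $a>\gamma_T$, and is not $T$-universal if $a<\gamma_T$.*

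Thus, for $T\geqslant3$, the asymmetry needed for one cycle of period $T$ has the same threshold as the asymmetry needed for all dynamics slowed down $T$ times. An arbitrarily weak extra synapse suffices, with a slowdown of order $1/\alpha$ that does not depend on the prescribed map. In theorem 1, by contrast, $\kappa$ cannot be bounded independently of $\mathcal U$ when $\sigma$ is monotone.

## 3. Construction of the networks and the lower bound

### 3.1. Preliminary facts

Convergence of maps always means $C^1$ convergence on compact sets.

Replacing $\sigma(u)$ by $c_1\sigma(c_2u+c_3)+c_4$, with $c_1,c_2>0$, amounts to an affine change of the states, a change of thresholds, and multiplication of $K$ by a positive constant. It preserves $\alpha$ and the form (1.2). We use this freedom to normalize $\sigma$.

**Lemma 1.** *Suppose that $H$ realizes $G$ through $E$. Then every smooth map sufficiently $C^1$-close to $H$ near $E(X)$ realizes a diffeomorphism $C^1$-close to $G$, through an embedding $C^1$-close to $E$. In particular, realizing $\mathcal U$ is an open property.*

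This is the persistence theorem for compact normally hyperbolic manifolds. See [11], and [12] for non-invertible ambient maps. The inequality $\rho\mu<1$ persists because, by submultiplicativity, it is equivalent to $\|N^k\|\,\|DG^{-k}\|<1$ for a single $k$.

The next lemma lets us pass between neuron states and collective coordinates.

**Lemma 2.** *Let $U,V$ be smooth maps between Euclidean spaces. If $U\circ V$ realizes $G$, then so does $V\circ U$.*

*Proof.* If $UVE=EG$, then $VE$ is an embedding and $(VU)VE=VEG$. The maps $V$ and $U$ send $E(X)$ and $VE(X)$ onto each other, so they induce bounded maps of the normal bundles. Since $(VU)^{k+1}=V(UV)^kU$, the normal rate does not increase. ∎

We also use a standard difference quotient construction (compare [13]).

**Lemma 3.** *For every polynomial $f$ there are finitely many vectors $a_l$, numbers $b_l$, and functions $c_l(\delta)$ such that*

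$$f_\delta(y)=\sum_l c_l(\delta)\,\sigma(b_l+\delta\langle a_l,y\rangle)\longrightarrow f(y)\qquad(\delta\to0).$$

*The same holds with $\exp$ in place of $\sigma$.*

*Proof.* Polynomials are linear combinations of powers $s^j$, with $s=\langle a,y\rangle$. Since $\sigma$ is not a polynomial, we can choose $b$ with $\sigma^{(j)}(b)\ne0$. Then

$$\delta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(b+i\delta s)=s^j\int_{[0,1]^j}\sigma^{(j)}\big(b+\delta s(t_1+\dots+t_j)\big)\,dt\longrightarrow\sigma^{(j)}(b)s^j .\qquad∎$$

### 3.2. Outline of the constructions

A single synapse carries one number per time step. For theorem 1 we therefore first encode the dynamics in a scalar recurrence

$$y(t)=f\big(y(t-3),\dots,y(t-n)\big).$$

A delay embedding gives a recurrence, but it may be transversally unstable, and it uses $y(t-1)$ and $y(t-2)$. Our network cannot deliver these two values in time. We stabilize the recurrence and then remove the two lags by a finite sequence of small changes, each of which preserves the normal attraction. A weak Hebbian network stores the past values and evaluates $f$, and the extra synapse returns the result to the input. Appendix A gives the proof.

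For theorem 3, neurons 1 and 2 form a clock that runs around a small polygon with $T$ vertices. The other neurons form a ring of $T$ layers and work far out in the tail of $\sigma$. The clock activates one layer at a time, so the symmetric ring acts as a directed one. Two neurons in each layer correct the errors of the clock fast enough to give normal hyperbolicity. Appendix B gives the proof.

### 3.3. Proof of theorem 2 and the corollary

We combine the two-step energy argument of [2] with a discrete Wirtinger inequality, in the spirit of Yorke's bound on periods [14].

Let $\Phi'=\sigma$. Since $0\leqslant\sigma'\leqslant L$,

$$\Phi(v)-\Phi(u)-\sigma(u)(v-u)\geqslant\frac1L\int_u^v(\sigma(s)-\sigma(u))\sigma'(s)\,ds=\frac{(\sigma(v)-\sigma(u))^2}{2L}.\tag{3.1}$$

Let $x(t)$, $t\in\mathbb Z/T$, be the orbit of $x$. Put $u(t)=Kx(t-1)+\theta$ and $d(t)=x(t+1)-x(t-1)$. Apply (3.1) with $u=u_i(t-1)$ and $v=u_i(t+1)$, and sum over $i$ and $t$. The terms with $\Phi$ cancel. Shifting the time index gives

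$$\frac1{2L}\sum_t|d(t)|^2\leqslant\sum_t\langle d(t),u(t+1)\rangle=\frac12\sum_t\langle d(t),(K-K^\top)x(t)\rangle,\tag{3.2}$$

because $\theta$ and the symmetric part of $K$ contribute zero to the middle sum.

Let $\tilde x$ be the sequence $x(\cdot)$ with its Fourier modes of frequencies $0$ and $\pi$ removed. These modes are absent from $d$, so $x$ may be replaced by $\tilde x$ in (3.2). Passing from $x$ to $d$ multiplies the $j$th mode by $2i\sin(2\pi j/T)$. For $T\geqslant3$, the least non-zero modulus of this factor is $\gamma_T$. Hence, in the $\ell^2$ norm,

$$\|d\|^2\leqslant\alpha\|d\|\,\|\tilde x\|\leqslant(\alpha/\gamma_T)\|d\|^2 .$$

Thus $d=0$, that is, $F^2(x)=x$. For $T=1,2$ this conclusion is automatic.

Now $DF^2(x)=D_2KD_1K$, where $D_1,D_2$ are diagonal with entries in $[0,L]$. If $\lambda^2\ne0$ is an eigenvalue of this product, then $\lambda$ is an eigenvalue of $D\hat K$, where

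$$D=\begin{pmatrix}D_2&0\\0&D_1\end{pmatrix},\qquad \hat K=\begin{pmatrix}0&K\\K&0\end{pmatrix}.$$

It is therefore an eigenvalue of $D^{1/2}\hat KD^{1/2}$. The antisymmetric part of this matrix has norm at most $\alpha/2$. Taking the Hermitian product with a unit eigenvector gives $|\operatorname{Im}\lambda|\leqslant\alpha/2$.

Since $(DF^T(x))^2=(DF^2(x))^T$, each non-zero $\nu$ equals $\pm\lambda^T$ for such a $\lambda$. The inequality $|\operatorname{Im}\lambda^T|\leqslant T|\lambda|^{T-1}|\operatorname{Im}\lambda|$ now gives (2.2). ∎

The positive half of the corollary is theorem 3. For the negative half, let $a<\gamma_T$, and take the map $z\mapsto iRz$ of the Riemann sphere with $R>1$ and $R^{1/T}>Ta/2$. Every sufficiently $C^1$-close diffeomorphism has a fixed point with a multiplier that violates (2.2) for all $\alpha\leqslant a$. If $F^T$ realized such a diffeomorphism, this multiplier would be an eigenvalue of $DF^T$ at a fixed point, contrary to theorem 2. This half uses only $\sigma'\geqslant0$. ∎

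## 4. Conclusion

For invertible dynamics and local attractors, the generalized Hebb rule of [1] can be reduced to the classical rule with one altered entry. For sigmoids satisfying (2.3), formula (2.1) gives the exact trade-off between asymmetry and speed. Allowing more asymmetric synapses does not improve it.

The constructions use widely separated scales. They survive small changes of the parameters, but we give no estimate of the tolerance, the size of the basin, or the number of neurons. We leave open whether, for embeddings of a cube into itself, one asymmetric synapse can also make the embedded cube attract every trajectory.

## Appendix A. Proof of theorem 1

For $f:\mathbb R^n\to\mathbb R$, write $S_f(y)=(f(y),y_1,\dots,y_{n-1})$. A prime on a state variable denotes its value after one step.

*Step 1. Delay embedding.* Put $n=2p+1$. By the Takens theorem [15], the pairs consisting of a diffeomorphism $G$ and a function $h:X\to\mathbb R$ for which

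$$E(q)=\big(h(G^{n-1}q),\dots,h(Gq),h(q)\big)$$

is an embedding are $C^1$-dense. This condition is also $C^1$-open, so we can take $G\in\mathcal U$ and $h$ both smooth. Choose a smooth, compactly supported $f_0$ with $f_0(E(q))=h(G^nq)$. Then $S_{f_0}\circ E=E\circ G$.

Fix $0<\rho_0<1/\mu$, where $\mu$ is the rate associated with $G$. Call a function $f$, of any number of variables, *good* if it is smooth and globally Lipschitz and $S_f$ realizes $G$ with normal rate at most $\rho_0$.

*Step 2. Construction of a good function.* We use a receding horizon argument from control theory (compare [16]).

Identify the normal space at $E(q)$ with the orthogonal complement of the tangent space, and let $\pi_q$ be the projection onto it. Along the orbit $q_t=G^tq$, consider

$$v_{t+1}=\pi_{q_{t+1}}\big(DS_{f_0}(E(q_t))v_t+u_te_1\big),\qquad v_0=v,\tag{A.1}$$

with scalar controls $u_t$.

Every normal vector $v$ can be steered to zero in $n$ steps. To see this, let $\tilde v_t$ solve (A.1) without the projections, with $u_t=-Df_0(E(q_t))\tilde v_t$. Each step then shifts the coordinates and inserts a zero, so $\tilde v_n=0$. The tangent bundle is invariant, so the same controls give $v_t=\pi_{q_t}\tilde v_t$.

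Put $s=\rho_0/2$ and, for $j\geqslant1$,

$$J_j(q,v)=\min_{u_0,\dots,u_{j-1}}\ \sum_{t=0}^{j-1}s^{-2t}\big(|v_t|^2+u_t^2\big).$$

The sum is a strictly convex quadratic function of the controls. Its minimizer is therefore unique, linear in $v$, and smooth in $q$. The steering just described gives

$$|v|^2\leqslant J_j(q,v)\leqslant C|v|^2,\tag{A.2}$$

with $C$ independent of $j$ and $q$.

On the optimal trajectory for $J_j$, some time $t<j$ has $s^{-2t}|v_t|^2\leqslant J_j/j$. Follow that trajectory up to time $t$, and then use the optimal controls for $J_{j+1-t}(q_t,v_t)$. This shows that $J_{j+1}\leqslant(1+C/j)J_j$.

Fix $j\geqslant C$. Let $\ell_q(v)$ be the first optimal control for $J_{j+1}(q,v)$, and let $v_1$ be the resulting state. Since $J_{j+1}(q,v)\geqslant s^{-2}J_j(Gq,v_1)$, we obtain

$$J_{j+1}(Gq,v_1)\leqslant2J_j(Gq,v_1)\leqslant2s^2J_{j+1}(q,v).\tag{A.3}$$

In a tubular neighbourhood of $E(X)$, add to $f_0$ the function $E(q)+v\mapsto\ell_q(v)$, multiplied by a cut-off equal to one near $E(X)$. The resulting function $f$ agrees with $f_0$ on $E(X)$, and the normal map of $S_f$ is $v\mapsto v_1$. By (A.2) and (A.3), its rate is at most $\sqrt2\,s<\rho_0$. So $f$ is good.

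*Step 3. Removal of the two most recent values.* Let $f$ be a good function of $n$ variables. Let $d\in\{1,2\}$ and $\Lambda=\sup|\partial f/\partial y_d|$. On $\mathbb R^{n+d}$ define the prediction errors

$$r_i=y_i-f(y_{i+1},\dots,y_{i+n}),\qquad1\leqslant i\leqslant d .$$

For $0<\lambda\leqslant1$, move $y_d$ part of the way towards its predicted value:

$$\tilde f(y)=f(y_1,\dots,y_{d-1},\,y_d-\lambda r_d,\,y_{d+1},\dots,y_n).\tag{A.4}$$

This function is smooth and globally Lipschitz.

The errors $r=(r_1,\dots,r_d)$ and the vector $\bar y=(y_{d+1},\dots,y_{d+n})$ are global coordinates on $\mathbb R^{n+d}$. In these coordinates $S_{\tilde f}$ satisfies

$$\bar y'=S_f(\bar y)+r_de_1,\qquad r_i'=r_{i-1}\quad(1<i\leqslant d),$$

$$|r_1'|=|\tilde f(y)-f(y_1,\dots,y_n)|\leqslant\lambda\Lambda|r_d|.$$

Thus $\{r=0\}$ is invariant and carries the map $S_f$. Over the copy of $X$ in this set, the normal map is block triangular. Its diagonal blocks have rates at most $\rho_0$ and $(\lambda\Lambda)^{1/d}$, and the bounded off-diagonal block does not affect the exponential rate. Hence $\tilde f$ is good whenever $\lambda\Lambda\leqslant\rho_0^d$. In addition,

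$$\sup|\partial\tilde f/\partial y_d|\leqslant(1-\lambda)\Lambda .$$

Choose $\lambda\in(0,1)$ with $\lambda\Lambda\leqslant\rho_0^d$, and repeat (A.4) with this same $\lambda$. The functions remain good, and after finitely many repetitions the bound on $\partial f/\partial y_d$ is at most $\rho_0^d$. We may then apply (A.4) once with $\lambda=1$. The result is a good function independent of $y_d$.

Do this for $d=1$ and then for $d=2$. The second round does not bring back $y_1$, because $r_2$ does not involve it. We obtain a good function of $y_3,\dots,y_n$ only, where $n$ now denotes the enlarged number of variables.

By polynomial approximation and lemma 1, *there is a polynomial $f(y_3,\dots,y_n)$ such that $S_f$ realizes $\mathcal U$.*

*Step 4. The network.* Normalize $\sigma(0)=0$ and $\sigma'(0)=1$. Apply lemma 3 to $f$ in the variables $y_3,\dots,y_n$, so that $a_l=(a_{l3},\dots,a_{ln})$. For small $\epsilon>0$ put

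$$\delta=\epsilon^{4n},\qquad c_l=c_l(\delta),\qquad\tau=\frac{\epsilon}{1+\sum_l|c_l|},\qquad\kappa=\frac1\tau .$$

The rows of $A$ are the following vectors in $\mathbb R^n$.

| Neuron | Row of $A$ | Threshold |
|---|---|---|
| neuron 1 | $\epsilon e_3$ | $0$ |
| neuron 2 | $\epsilon e_1$ | $0$ |
| relay $k$, for $3\leqslant k<n$ | $\epsilon(e_k+e_{k+1})$ | $0$ |
| hidden neuron $l$ | $\tau c_le_1+\delta\sum_{k\geqslant3}\epsilon^{4-2k}a_{lk}e_k$ | $b_l$ |

Define $K$ by (1.2). The number of neurons does not depend on $\epsilon$, and all entries of $A$ are $O(\epsilon)$. Hence $\|AA^\top\|\to0$. The first two rows are orthogonal, so $(AA^\top)_{12}=0$.

*Final step. Collective coordinates.* Put $m=A^\top x$, and define a linear map $y=V(x)$ by

$$y_1=\frac{m_1}\tau,\qquad y_2=\frac{x_2}{\epsilon\tau},\qquad y_k=\epsilon^{4-2k}m_k\quad(3\leqslant k\leqslant n).$$

Since $Kx=Am+\kappa x_2e_1$, the next state depends only on $y$. Thus $F=U\circ V$ for a smooth map $U$. Explicitly, neuron 2 takes the value $\sigma(\epsilon\tau y_1)$. Neuron 1 (with $k=2$) and the relays take the values

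$$g_k=\sigma\big(\epsilon^{2k-3}(y_k+\epsilon^2y_{k+1})\big),\qquad2\leqslant k<n,$$

and the hidden neurons take the values

$$z_l=\sigma\big(b_l+\delta\langle a_l,y\rangle+\tau^2c_ly_1\big).$$

With $g_n=0$, the map $V\circ U$ is

$$\begin{aligned}
y_1'&=\sum_lc_lz_l+\epsilon\tau^{-1}\sigma(\epsilon\tau y_1),\\
y_2'&=(\epsilon\tau)^{-1}\sigma(\epsilon\tau y_1),\\
y_k'&=\epsilon^{5-2k}(g_{k-1}+g_k)+\delta\epsilon^{8-4k}\sum_la_{lk}z_l\qquad(3\leqslant k\leqslant n).
\end{aligned}$$

Let $\epsilon\to0$. All the following estimates hold in $C^1$ on compact sets.

In the first line, the sum differs from $f_\delta(y)$ by $O(\tau^2\sum_l c_l^2)=O(\epsilon^2)$, and the other term is $O(\epsilon^2)$. The second line tends to $y_1$. In the third line, $\epsilon^{5-2k}g_{k-1}\to y_{k-1}$, the term with $g_k$ is $O(\epsilon^2)$, and the last term is $O(\epsilon^8)$.

Therefore $V\circ U\to S_f$. By lemma 1, $V\circ U$ realizes $\mathcal U$ for small $\epsilon$. By lemma 2, so does $F$. ∎

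## Appendix B. Proof of theorem 3

Identify $\mathbb R^2$ with $\mathbb C$, with scalar product $\langle v,w\rangle=\operatorname{Re}(\bar vw)$. Let $\zeta=e^{i\omega}$, where $\omega=2\pi/T$ for even $T$ and $\omega=\pi-\pi/T$ for odd $T$. Then $\zeta$ is a primitive $T$th root of unity and $2\operatorname{Im}\zeta=\gamma_T$.

Call $v\in\mathbb C$ *admissible* if $v\ne0$ and $|\arg v|<\pi/T$. For such $v$,

$$\langle v,\zeta^j-1\rangle<0\qquad(j\not\equiv0\bmod T).\tag{B.1}$$

*Step 1. An auxiliary directed ring.* Take $T$ layers of neurons, numbered modulo $T$. The state at time $t$ consists of $w\in\mathbb C$ and a vector $z$ indexed by layer $t$. It evolves by

$$\begin{aligned}
w'&=w+k+\zeta^{-2}\sum_{l\in\text{layer }t}a_lz_l,\\
z_l'&=\exp\big(\langle a_l,w\rangle+(W_{t+1}z)_l+b_l\big)\qquad(l\in\text{layer }t+1).
\end{aligned}\tag{B.2}$$

The parameters are $k,a_l\in\mathbb C$, $b_l\in\mathbb R$, and real matrices $W_j$ from layer $j-1$ to layer $j$. Let $\Pi$ be the map from time $0$ to time $T$.

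We shall choose the parameters so that every $a_l$ is admissible and $\Pi$ realizes $\mathcal U$. Each layer will contain two control neurons and several computing neurons. The matrices $W_j$ will not connect neurons of different kinds.

*Step 2. Control neurons.* Give the two control neurons of each layer the admissible values $a_l=e^{\pm i\pi/(2T)}$. Let $C$ be the invertible real $2\times2$ matrix with these rows, and let $R$ be multiplication by $\zeta^{-2}$. For these neurons alone, (B.2) reads

$$w'=w+k+RC^\top z,\qquad z'=\exp(Cw+W_j^cz+b^j),$$

where $j=t+1$ and the exponential acts componentwise. With $\mathbf 1=(1,1)^\top$, take $k=-RC^\top\mathbf 1$ and $b^j=-W_j^c\mathbf 1$. Then every step fixes $(w,z)=(0,\mathbf 1)$.

In the variables $w$ and $u=RC^\top(z-\mathbf 1)$, the linearization of step $j$ is

$$(w,u)\mapsto(w+u,\ Pw+Z_ju).$$

Here $P=RC^\top C$ is invertible, and $Z_j=RC^\top W_j^c(RC^\top)^{-1}$ can be chosen freely. Take $Z_1=Z_3=P$ and $Z_2=-2I-P^{-1}$, and set the other $Z_j$ equal to zero. With $v=w+u$, the first three steps give

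$$(w,u)\mapsto(v,Pv)\mapsto(v+Pv,\,-v-Pv)\mapsto(0,0).$$

So the period map of this subsystem has a fixed point at which its derivative vanishes.

*Step 3. Computing neurons.* Embed $X$ smoothly in some $\mathbb R^m$, and take a smooth $G\in\mathcal U$. Let $\hat G:\mathbb R^m\to\mathbb R^m$ be a smooth map which, near $X$, is a tubular retraction followed by $G$. It realizes $G$ with normal rate zero.

By lemma 3 and polynomial approximation, there are maps $\Psi_j(q)=B_j\exp(H_jq)$, with real matrices $B_j,H_j$, such that $\Psi_1$ approximates $\hat G$ and $\Psi_2,\dots,\Psi_T$ approximate the identity. By lemma 1 we can arrange that $\Psi_T\circ\dots\circ\Psi_1$ realizes $\mathcal U$.

Put one computing neuron in layer $j$ for each row of $H_j$. Let the computing block of $W_j$ be $H_jB_{j-1}$, where $B_0=B_T$. For these neurons take $b_l=0$ and, temporarily, $a_l=0$. Their period map is

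$$z\mapsto\exp\big(H_T\,\Psi_{T-1}\circ\dots\circ\Psi_1(B_Tz)\big),$$

which realizes $\mathcal U$ by lemma 2. The map $\Pi$ is the product of this map and the period map of step 2, so it also realizes $\mathcal U$.

Now give the computing neurons small positive values $a_l$. All $a_l$ are then admissible, and $\Pi$ still realizes $\mathcal U$ by lemma 1. The parameters of the ring are fixed from here on.

*Step 4. The network.* Let $W$ be the symmetric matrix whose block $(j,j-1)$ is $W_j$, whose block $(j-1,j)$ is $W_j^\top$, whose diagonal blocks are $\Lambda I$, and whose other blocks vanish. These prescriptions do not conflict, because $T\geqslant3$. The constant $\Lambda$ is arbitrary for now.

Using (2.3), normalize $\sigma$ so that $\sigma(-\infty)=0$, $L=\sigma'(0)=1$, and $\sigma'(u)\sim ce^u$ as $u\to-\infty$, with $c>0$. Put

$$\phi_\epsilon(u)=\epsilon^{-6}\sigma\big(u+\log(\epsilon^6/c)\big).$$

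As $\epsilon\to0$, both $e^{-u}\phi_\epsilon(u)$ and $e^{-u}\phi_\epsilon'(u)$ tend to $1$, uniformly on every half-line bounded above.

The network consists of the ring neurons and two further neurons, 1 and 2. Write $j(l)$ for the layer of ring neuron $l$. The block of $K$ on neurons 1 and 2 is the real matrix of multiplication by $\zeta(1+\epsilon k)$. The remaining entries are symmetric:

$$K_{1l}+iK_{2l}=K_{l1}+iK_{l2}=\epsilon^{-3}\zeta^{j(l)-1}a_l,\qquad K_{ll'}=\epsilon^{-6}W_{ll'} .$$

Put $\xi=(x_1-\sigma(0))+i(x_2-\sigma(0))$ and $z_l=\epsilon^{-6}x_l$. Choose the thresholds so that (1.1) becomes

$$\begin{aligned}
\xi'&=\psi\Big(\zeta(1+\epsilon k)\xi+\epsilon^3\sum_l\zeta^{j(l)-1}a_lz_l\Big),\\
z_l'&=\phi_\epsilon\Big(\epsilon^{-3}\langle\zeta^{j(l)-1}a_l,\xi\rangle-\epsilon^{-1}\operatorname{Re}a_l+(Wz)_l+b_l\Big).
\end{aligned}\tag{B.3}$$

Here $\psi$ applies $\sigma-\sigma(0)$ to the real and imaginary parts separately. In particular, $\psi(u)=u+O(|u|^2)$ and $D\psi(u)=I+O(|u|)$.

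*Step 5. Passage to the limit.* At time $t$, introduce $w$ by $\xi=\zeta^t(\epsilon^2+\epsilon^3w)$. The affine coordinates $(w,z)$ on $\mathbb R^M$ are the same at times $0$ and $T$. Equations (B.3) become

$$\begin{aligned}
w'&=w+k+\sum_l\zeta^{j(l)-t-2}a_lz_l+O(\epsilon),\\
z_l'&=\phi_\epsilon\Big(\epsilon^{-1}\langle a_l,\zeta^{t+1-j(l)}-1\rangle+\langle a_l,\zeta^{t+1-j(l)}w\rangle+(Wz)_l+b_l\Big),
\end{aligned}$$

with the error bounded in $C^1$ on compact sets.

If $j(l)\not\equiv t+1$, then by (B.1) the argument of $\phi_\epsilon$ tends to $-\infty$, while its gradient stays bounded. Hence $z_l'\to0$ in $C^1$. If $j(l)\equiv t+1$, then

$$z_l'\to\exp\big(\langle a_l,w\rangle+(Wz)_l+b_l\big).$$

Thus each step has a limit, and after a limiting step $z$ is supported on layer $t+1$. On states with $z$ supported on layer $t$, the limiting step is exactly (B.2).

It follows that $F^T$, in the coordinates $(w,z)$, converges to a map $\Pi_\infty$. This map takes values in the subspace where $z$ is supported on layer $0$, and its restriction to that subspace is $\Pi$. Lemma 2, applied with the inclusion of the subspace, shows that $\Pi_\infty$ realizes $\mathcal U$. By lemma 1, so does $F^T$ for small $\epsilon$.

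*Final step. The synaptic matrix.* Put

$$\kappa=K_{12}-K_{21}=-2\operatorname{Im}\big(\zeta(1+\epsilon k)\big).$$

Then $S=K-\kappa e_1e_2^\top$ is symmetric and $\alpha=|\kappa|\to\gamma_T$. So $\alpha<a$ for small $\epsilon$.

Finally, let $T\geqslant10$ be even. Multiply the rows and columns of $S$ belonging to ring neurons by $\epsilon^3$. The resulting congruent matrix converges to

$$\begin{pmatrix}S_0&\Gamma^\top\\ \Gamma&W\end{pmatrix},\qquad S_0=\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&\cos\omega\end{pmatrix},$$

where $\Gamma$ has rows $\zeta^{j(l)-1}a_l$. Since $0<\omega<\pi/4$, the block $S_0$ is positive definite. Choose $\Lambda$, before choosing $\epsilon$, so large that $W-\Gamma S_0^{-1}\Gamma^\top$ is positive definite. Then $S$ is positive definite for small $\epsilon$. Hence $S=AA^\top$ for some real $A$, and $K$ has the form (1.2). ∎
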